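# How Small Can a Small Group Be? Tight Bounds for Eliciting Gaussian Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many agents are needed to elicit $d$-dimensional Gaussian signals without verification or knowledge of the prior. The disagreement mechanism of Kong, Schoenebeck, Tao, and Yu asks each agent for her signal and her posterior mean, and it uses $3d+3$ agents. For finite signal spaces, by contrast, a constant number of agents suffices. We ask whether the growth with $d$ is necessary, and show that it is.

- For these two questions, the smallest group that admits a strictly truthful mechanism has **exactly $d+1$ agents**, under a mild regularity condition on payments. With no restriction on payments off the truthful path, $d-1$ agents are still necessary.
- If agents also report their iterated expectations up to order $K$, the smallest group is **within one agent of $\lceil d/K\rceil$**.

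The mechanisms attaining these bounds are informed truthful when there are at least three agents. The barrier depends on what is asked: the signal together with two suitable scalars can be elicited from three agents in every dimension. For linear regression, we reduce the group size from $3d+6$ to the optimal $d+2$.

## 1 Introduction

A standard way to elicit an unverifiable signal is to ask a second question: what do you expect your peers to see? The prediction can be scored against the peers' signals, and the signal can then be checked against the prediction.

Kong, Schoenebeck, Tao, and Yu [9] brought this approach to Gaussian mean estimation, where a prediction is a single point of $\mathbb R^d$. An agent's posterior mean is an affine function of her signal. Their *disagreement mechanism* interpolates this function from $d+1$ other agents and punishes reports that do not fit it. Its "small group" therefore grows with the dimension.

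It is not clear that this growth is needed. Incentives only have to be correct in expectation, and one noisy sample is enough to elicit a mean in any dimension. Moreover, an agent's belief about the reports of a single peer already determines her signal. We therefore ask:

> How many agents does it take to elicit Gaussian signals and expectations? Can deeper questions make up for missing agents?

**Our Contributions** An *order-$K$ mechanism* asks each agent for her signal, her expectation of a peer's signal, her expectation of a peer's expectation, and so on through $K$ levels. The disagreement mechanism has order one. The table gives our bounds for detail-free, strictly truthful mechanisms. Groups always have at least two agents, and all lower bounds assume locally bounded expected payments under truth-telling.

| Asked besides the signal | Sufficient | Necessary | Sufficient in [9] |
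|---|---|---|---|
| Posterior mean, regular payments | $d+1$ | $d+1$ | $3d+3$ |
| Posterior mean, general payments | $d+1$ | $d-1$ | $3d+3$ |
| Expectations up to order $K$ | $\lceil (d+2)/K\rceil$ | $\lceil d/K\rceil-1$ | |
| Two quadratic scalars | $3$ | | |
| Posterior coefficients (regression) | $d+2$ | $d+2$ | $3d+6$ |

The lower bounds for mean estimation are the main contribution. Each exhibits an explicit lie that costs nothing. For example, with at most $d$ agents and regular payments, an agent with the standard normal prior can double her reported signal for free. To our knowledge, these are the first lower bounds on group size in single-task peer prediction that grow with the dimension.

**Structure of the paper** Section 2 gives the model. Sections 3 and 4 present the mechanisms, Section 5 the impossibility results, and Section 6 linear regression. The longest proof is in Appendix A.

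### 1.1 Related work

**Peer prediction** The peer-prediction method [11] needs the prior, and Bayesian truth serum [12] needs a large population. For finite signal spaces, later mechanisms work with a constant number of agents by collecting forecasts over the whole signal space [16, 17, 8, 15]. Radanovic and Faltings [13] use such forecasts for continuous signals.

The closest work is [9], whose model we adopt. Pairing a prediction score with an inconsistency penalty comes from [13, 8, 9]. Our way of removing oblivious equilibria adapts the "amount of untruthfulness" report of [9], without asking the extra question. The impossibility theorem in [9] concerns signal-only reports and uses two signals that induce the same belief. Once posterior means are reported, no such pair exists.

**Sample requirements** Limits on multi-task mechanisms, including the number of tasks, are studied in [18, 7, 1]. Casalaina-Martin et al. [2] trade the number of observations against report dimension in property elicitation. Our proofs use two classical tools: first-order conditions in the spirit of Osband's principle [4], and completeness of Gaussian sufficient statistics [10]. We combine them with a commutator argument of the kind used in control theory.

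**Higher-order expectations** Iterated expectations under a common prior were studied by Samet [14]. Higher-order beliefs are used for aggregation in [3, 6], and Frongillo et al. [5] bound aggregation error in terms of the order of the queries. In our setting aggregation is immediate, since signals are reported. The higher orders serve only to provide incentives.

## 2 Preliminaries

There are $n\ge2$ agents, and $m=n-1$ denotes the number of peers of each agent. We write $\mathbf 1$ for the all-ones vector in $\mathbb R^m$.

### 2.1 Prior and Posterior

Under the *Gaussian common prior* $G(n,m_0,\sigma^2,\tau^2)$, a state $\mu\sim\mathcal N(m_0,\sigma^2)$ is drawn in $\mathbb R^d$. The agents then receive conditionally independent signals $s_i\sim\mathcal N(\mu,\tau^2)$. The matrices $\sigma^2,\tau^2$ are positive definite. Put
$$\kappa=\sigma^2(\sigma^2+\tau^2)^{-1},\qquad Ts=m_0+\kappa(s-m_0).$$
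The matrix $\kappa$ is diagonalizable with eigenvalues in $(0,1)$. Given $s_i$, the peers' signals are jointly Gaussian and nondegenerate, with
$$\mathbb E[s_j\mid s_i]=Ts_i,\qquad \operatorname{Cov}(s_j,s_k\mid s_i)=\delta_{jk}\tau^2+\kappa\tau^2. \tag{1}$$
Since $T$ is affine, $T^\ell s_i=\mathbb E[T^{\ell-1}s_j\mid s_i]$. This is agent $i$'s *expectation of order $\ell$*.

### 2.2 Mechanism Design Goals

**Definition 2.1.** For $K\ge1$, an *order-$K$ mechanism* collects from each agent a report $r_i=(\hat s_i^0,\dots,\hat s_i^K)$, whose truthful value is $(s_i,Ts_i,\dots,T^Ks_i)$. It pays her $M_i(\mathbf r)$, where $M_i$ is a real Borel function that does not depend on the prior. We assume that, under truth-telling, $\mathbb E|M_i|$ is a locally bounded function of $(m_0,\sigma^2,\tau^2)$.

Any internal randomness of the mechanism is averaged out. Strategies may be randomized, and we require reports to have finite second moments.

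**Definition 2.2.** A mechanism is *truthful* if truth-telling is a Bayes Nash equilibrium under every Gaussian common prior. It is *strictly truthful* if, under every such prior, each unilateral deviation that lies with positive probability has a well-defined and strictly smaller expected payment, possibly $-\infty$.

A strategy is *oblivious* if it ignores the signal. A strictly truthful mechanism is *informed truthful* if truth-telling maximizes the total expected payment, and each agent earns strictly less in every oblivious equilibrium than under truth-telling. As in [9], the last condition holds vacuously if there is no oblivious equilibrium.

All our mechanisms collect the signals, so they are optimal estimators in the sense of [9].

Points in $\mathbb R^d$ are in *general position* if any $d+1$ or fewer of them are affinely independent.

**Definition 2.3.** An order-one mechanism is *regular* if its payments have at most polynomial growth and are continuous at every profile in which both $(\hat s_j^0)_j$ and $(\hat s_j^1)_j$ are in general position.

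Regularity permits the usual fines for ties and singular matrices. The disagreement mechanism becomes regular, and stays strictly truthful, if its inconsistency score is capped and its untruthfulness report is fixed at zero.

## 3 The Orientation Mechanism

With $d+1$ agents, almost every profile of signals and predictions is matched by some affine map. Interpolation therefore detects nothing. However, the true map has positive determinant, so the simplex of signals and the simplex of predictions must have the same orientation.

Write $D(p_0,\dots,p_d)$ for the determinant with columns $(p_j,1)$. A profile passes the *orientation test* if
$$D\big((\hat s^0_j)_{j\in J}\big)\cdot D\big((\hat s^1_j)_{j\in J}\big)>0\quad\text{for every set $J$ of $d+1$ agents.}$$
The *orientation mechanism* is Algorithm 1 with $K=1$ and this test.

**Theorem 3.1.** *For $n\ge d+1$, the orientation mechanism is regular and strictly truthful. If also $n\ge3$, it is informed truthful.*

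> **Algorithm 1** The order-$K$ mechanism associated with a test
>
> 1. Collect the reports. Set $j(1)=2$, and $j(i)=1$ for $i\ne1$.
> 2. Give agent $i$ the prediction score
> $$\mathrm{PS}_i=-\sum_{\ell=1}^K\big\|\hat s_i^\ell-\hat s_{j(i)}^{\ell-1}\big\|^2.$$
> 3. Give her the inconsistency score $\mathrm{IS}_i=0$ if the profile passes the test, and $\mathrm{IS}_i=-1/(1+\|\hat s_i^0\|)$ otherwise.
> 4. Pay her $\mathrm{PS}_i+\mathrm{IS}_i$. If $n\ge3$, also pay $-\mathrm{PS}_i$ to a fixed agent other than $i$ and $j(i)$.

**Lemma 3.2.** *Suppose that for every prior, every agent $i$, and conditionally on every value of $s_i$:*

1. *the truthful profile passes almost surely;*
2. *if $\hat s_i^0$ alone is changed to any $r\ne s_i$, the profile fails with positive probability.*

*Then Algorithm 1 is strictly truthful. If moreover $n\ge3$ and passing implies $\hat s_2^1\ne\hat s_3^1$, it is informed truthful.*

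*Proof.* **Strictly truthful:** Agent $i$'s report affects her payment only through $\mathrm{PS}_i+\mathrm{IS}_i$. Against truthful peers, her expected prediction score is maximized exactly when $\hat s_i^\ell=T^\ell s_i$ for all $\ell\ge1$. Truth-telling also attains the largest possible inconsistency score, zero. A best response must attain both maxima, so condition 2 forces $\hat s_i^0=s_i$.

**Maximum welfare:** For $n\ge3$ the payments sum to $\sum_i\mathrm{IS}_i\le0$. Under truth-telling this sum is zero almost surely.

**No oblivious equilibrium:** In an oblivious profile the reports are independent. An agent can maximize her expected prediction score and, by reporting a distant signal, make her inconsistency score arbitrarily close to zero. In equilibrium she must therefore have an optimal prediction score and $\mathbb E[\mathrm{IS}_i]=0$. So the profile passes almost surely. Yet agents 2 and 3 both predict $\mathbb E[\hat s_1^0]$, a contradiction. ∎

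*Proof of Theorem 3.1.* The test is locally constant at profiles in general position, which gives regularity. Passing implies that the predictions are distinct.

Suppose that everything is truthful except possibly $\hat s_i^0=r$. For a set $J$ consisting of $i$ and peers with signals $y_1,\dots,y_d$, the tested product is
$$\det\kappa\cdot D(r,y_1,\dots,y_d)\,D(s_i,y_1,\dots,y_d).$$
If $r=s_i$, this is almost surely positive, as are the products for sets not containing $i$. If $r\neq s_i$, it is negative whenever $y_1,\dots,y_d$ span a hyperplane strictly separating $r$ from $s_i$. This is a nonempty open condition, so it has positive probability. Lemma 3.2 applies. ∎

## 4 Higher-Order Expectations

An order-$K$ report supplies $K$ input–output pairs of $T$. The inputs need not be in general position: if $\kappa$ is scalar, all of one agent's reports lie on a line. We show that these degeneracies do no harm.

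A profile passes the *interpolation test* if the points $\hat s_j^1$ are distinct and some invertible affine map sends $\hat s_j^{\ell-1}$ to $\hat s_j^\ell$ for all $j$ and $1\le\ell\le K$. The passing profiles form a $\sigma$-compact set, so the test is Borel.

**Theorem 4.1.** *If $nK\ge d+2$, Algorithm 1 with the interpolation test is strictly truthful. If also $n\ge3$, it is informed truthful.*

The following lemma is a variant of the standard dimension count for generic block Krylov spaces, with one starting vector left arbitrary.

**Lemma 4.2.** *Let $nK\ge d+2$. For every prior, every $s$, and almost every $(y_1,\dots,y_m)$, the point $Ts$ lies in the affine hull of*
$$\{T^\ell s:2\le\ell\le K\}\ \cup\ \{T^\ell y_j:1\le\ell\le K,\ 1\le j\le m\}.$$

*Proof.* Identify $x$ with $(x,1)$. Then $T$ extends to an invertible diagonalizable linear map of $\mathbb R^{d+1}$. Put $a=(s,1)$. For $b_1,\dots,b_m\in\mathbb R^{d+1}$, let $W$ be the span of the vectors $T^\ell a$ for $2\le\ell\le K$ and $T^\ell b_j$ for $1\le\ell\le K$. We show that generically $Ta\in W$.

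We use the Vandermonde fact that if a vector has at most $h$ nonzero eigencomponents, then any $h$ consecutive iterates of it span those components. Write $a=\sum_{\lambda\in A}a_\lambda$ as a sum of nonzero eigencomponents. If $|A|\le K-1$ we are done, so assume $|A|\ge K$.

Let $d_\lambda$ be the multiplicity of the eigenvalue $\lambda$. Set $e_\lambda=\min(d_\lambda,m+1)$ for $\lambda\in A$, and $e_\lambda=\min(d_\lambda,m)$ otherwise. The smallest invariant subspace containing $a,b_1,\dots,b_m$ contains both $W$ and $Ta$. Its dimension is at most
$$E=\sum_\lambda e_\lambda\le d+1\le nK-1.$$
It therefore suffices to show that $\dim W\ge E$.

At most $K-1$ eigenvalues have $e_\lambda=n$, and they all lie in $A$. Choose $A_0\subset A$ of size $K-1$ containing them. For each $\lambda$, choose $e_\lambda$ independent eigenvectors, including $a_\lambda$ when $\lambda\in A$. Then remove $a_\lambda$ for each $\lambda\in A_0$. At most $mK$ vectors remain, with at most $m$ for each eigenvalue.

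Sort these vectors by eigenvalue and deal them cyclically into $m$ piles. Each pile has at most $K$ vectors, with distinct eigenvalues. Let $b_j$ be the sum of pile $j$. Then $W$ contains every dealt vector. Modulo their span, $a$ has exactly the $K-1$ components indexed by $A_0$, so $W$ contains these too. Hence $\dim W\ge E$ for this choice.

Some $E\times E$ minor of the vectors spanning $W$ is thus a nonzero polynomial in $(b_1,\dots,b_m)$. It is homogeneous in each $b_j$, so it remains nonzero after substituting $b_j=(y_j,1)$. It therefore vanishes only on a null set. ∎

*Proof of Theorem 4.1.* Truthful profiles pass almost surely, with witness $T$. Suppose that agent $i$ changes only her signal report, to $r$, and that the profile passes with witness $T'$. Then $T'^{-1}$ and $T^{-1}$ agree on the points listed in Lemma 4.2. Almost surely they also agree at $Ts_i$, which gives $r=s_i$. Lemma 3.2 applies. ∎

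## 5 Impossibility Results

### 5.1 The Exact Threshold for Regular Mechanisms

**Theorem 5.1.** *Let $2\le n\le d$, and consider a regular truthful order-one mechanism. Under $G(n,0,I,I)$, an agent with signal $s$ and truthful peers earns the same expected payment from the report $(2s,s/2)$ as from the truthful report $(s,s/2)$. In particular, the mechanism is not strictly truthful.*

The idea is to let the peers' noise collapse onto a hyperplane. In the limit, many signals induce the same belief, so the agent must be indifferent among them. Since $d-1$ noise vectors always lie in a hyperplane, this indifference transfers to a nondegenerate prior.

*Proof.* We use only one agent's incentives. By adding peers whom her payment ignores, we may assume $m=d-1$.

For any report of hers, the profile is almost surely in general position. By (1) and dominated convergence, her conditional expected payment is jointly continuous in her signal and her report. Truth-telling is therefore optimal at *every* signal.

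Fix $t\in\mathbb R^d$ and $w\ne0$, and put $\Omega=I+\frac12\mathbf 1\mathbf 1^\top$. For $\rho\in(0,1)$ and $X=[x_1,\dots,x_m]$, let $f_\rho(X)$ be her payment when she reports $(t-w/\rho,\ t)$ and peer $j$ reports
$$(t+x_j,\ t+w+x_j/2).$$
Fix $\rho,\rho'\in(0,1)$ and set $F(X)=f_\rho(X\Omega^{1/2})-f_{\rho'}(X\Omega^{1/2})$.

**Step 1: Degenerate beliefs.** Let $B$ be a $d\times m$ matrix such that $[B,w]$ is invertible. Take
$$\tau^2=BB^\top+\varepsilon^2ww^\top,\qquad \sigma^2=BB^\top+\varepsilon^2\tfrac{\rho}{1-\rho}ww^\top.$$
Then $\kappa B=B/2$ and $\kappa w=\rho w$. Give the agent the signal $s=t-w/\rho$, and choose $m_0=s+(t-s)/(1-\rho)$, so that $Ts=t$.

A peer with signal $t+x_j$ predicts $t+w+\kappa x_j$. By (1), the matrix $[x_1,\dots,x_m]$ has the law of
$$BG\Omega^{1/2}+\varepsilon wg^\top,$$
where $G$ is a standard Gaussian $m\times m$ matrix and $g\sim\mathcal N(0,I+\rho\mathbf 1\mathbf 1^\top)$ is independent of $G$.

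The agent weakly prefers the truth to $(t-w/\rho',t)$. Let $\varepsilon\to0$. For both reports the limiting profile is almost surely in general position, because $[BG\Omega^{1/2},w]$ is almost surely invertible. Dominated convergence gives $\mathbb E F(BG)\ge0$. Exchanging $\rho$ and $\rho'$ gives
$$\mathbb E F(BG)=0. \tag{2}$$

**Step 2: Nondegenerate beliefs.** For $\gamma\in\mathbb R^m$, let $J_\gamma$ be $I_m$ with the row $\gamma^\top$ appended. For almost every $\gamma$, the matrix $[J_\gamma,w]$ is invertible. For such $\gamma$, apply (2) to $B=J_\gamma A$ for all invertible $A$. This gives
$$\int_{\mathbb R^{m\times m}}F(J_\gamma N)\,e^{-\operatorname{tr}(\Lambda NN^\top)}\,dN=0\qquad\text{for all }\Lambda\succ0.$$
By uniqueness of Laplace transforms, the finite signed measure $F(J_\gamma N)e^{-\|N\|_F^2/4}dN$ has zero image under $N\mapsto NN^\top$. Integrating a suitable bounded function of $NN^\top$ against it yields
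$$\int F(J_\gamma N)\,e^{-\|J_\gamma N\|_F^2/2}\,|\det N|\,dN=0.$$
The map $(\gamma,N)\mapsto J_\gamma N$ is a bijection onto $\mathbb R^{d\times m}$ up to null sets, and its Jacobian is $|\det N|$. Integrating over $\gamma$ gives $\mathbb E F(G')=0$ for a standard Gaussian $d\times m$ matrix $G'$.

**Step 3: The standard prior.** Under $G(n,0,I,I)$ we have $Ts=s/2$. For $s\ne0$, take $t=s/2$ and $w=-s/4$. By (1), the peers' reports are those in the definition of $f_\rho$, with $X=G'\Omega^{1/2}$. The value $\rho=1/2$ gives the signal report $s$, and $\rho'=1/6$ gives $2s$. Step 2 shows that they pay the same. The case $s=0$ is trivial. ∎

### 5.2 General Payments and Higher Orders

The limit in Step 1 can fail for singular payments. For example, a penalty that blows up when two reported signals are close might imitate an exact comparison of agents with equal signals. The next theorem needs no continuity, no growth bound, and no restriction on the punishment of inconsistent reports.

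**Theorem 5.2.** *If $(n+1)K<d$, no order-$K$ mechanism is strictly truthful.*

*More precisely, for every truthful order-$K$ mechanism there are a prior and a unit vector $v$ with the following property. If agent 1 adds $v$ to her signal report and changes nothing else, her expected payment, if defined, equals her truthful expected payment.*

The proof is in Appendix A. It considers two infinitesimal moves. In the first, the agent imitates a nearby signal consistently, which has no first-order effect in equilibrium. In the second, the prior changes in a direction that the realized reports do not reveal, which has no effect on the payment. The commutator of these moves is an *inconsistent* lie, and it too has no effect.

**Corollary 5.3.** *The smallest group admitting a regular strictly truthful order-one mechanism has exactly $d+1$ agents. For all $d$ and $K$, the smallest group admitting a strictly truthful order-$K$ mechanism has between $\lceil d/K\rceil-1$ and $\lceil d/K\rceil+1$ agents.*

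*Proof.* Combine Theorems 3.1, 4.1, 5.1 and 5.2. For $K\ge2$, note that $\lceil(d+2)/K\rceil\le\lceil d/K\rceil+1$. ∎

**Remark 5.4.** The proxy BTS of [9] is made minimal by asking each agent, at random, for either her signal or her posterior mean. Any mechanism of this form can be simulated by collecting both answers and discarding one. Every strictly truthful finite-population version of it therefore needs at least $d-1$ agents.

### 5.3 The Role of the Questions

By Theorem 5.2, three agents must each report at least $d/4$ iterated expectations, or about $d^2/4$ numbers. With different questions, two numbers suffice. Put $f_1=\kappa^{-1}-I$ and $f_2=\kappa^{-2}$, and define
$$h_a(s)=(s-m_0)^\top\tau^{-2}f_a\,(s-m_0)+\operatorname{tr}\big(f_a(\kappa^{-1}+\tfrac12\kappa^{-2})\big),\qquad a=1,2.$$

**Proposition 5.5.** *For every $d$, there is a detail-free strictly truthful mechanism for three agents that asks for $(s_i,h_1(s_i),h_2(s_i))$.*

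*Proof.* Let $j,k$ be the peers of $i$. Put $\bar s=(s_j+s_k)/2$, $\delta=s_j-s_k$, and $\Delta_a=h_a(s_j)-h_a(s_k)$. We claim that
$$\mathbb E\big[\bar s+\tfrac14\Delta_1\delta\mid s_i\big]=s_i,\qquad \mathbb E\big[\tfrac18\Delta_a\Delta_2\mid s_i\big]=h_a(s_i).$$
These identities are preserved by affine changes of coordinates, so assume that $m_0=0$, $\tau^2=I$, and $\kappa$ is diagonal. Given $s_i$, the vectors $\delta\sim\mathcal N(0,2I)$ and $\bar s\sim\mathcal N(\kappa s_i,\kappa+I/2)$ are independent, and $\Delta_a=2\delta^\top f_a\bar s$. Hence
$$\mathbb E[\Delta_1\delta\mid s_i]=4(I-\kappa)s_i,\qquad \mathbb E[\Delta_a\Delta_2\mid s_i]=8\,\mathbb E[\bar s^\top f_a\kappa^{-2}\bar s\mid s_i]=8h_a(s_i),$$
which proves the claim.

Each truthful report is thus the conditional mean of a fixed polynomial in the peers' reports. Charge each agent the squared distance from her report to that polynomial. ∎

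## 6 Linear Regression

In the regression model of [9], agent $i$ has a public feature vector $\phi_i\in\mathbb R^{d+1}$, where $d\ge1$. A state $\beta\sim\mathcal N(\beta_0,\sigma^2)$ is drawn, and the labels $y_i\sim\mathcal N(\beta^\top\phi_i,\tau^2)$ are conditionally independent. Agent $i$ is asked for $y_i$ and $\beta_i=\mathbb E[\beta\mid y_i]$. We assume that any $d+1$ or fewer feature vectors are linearly independent.

**Theorem 6.1.** *If $n\ge d+2$, there is a detail-free informed truthful mechanism for these reports. If $n\le d+1$, there is no strictly truthful one.*

*Proof.* If $n\le d+1$, choose $\sigma^2$ so that $\phi_i^\top\sigma^2\phi_j=0$ for $i\ne j$. The labels are then independent, so an agent loses nothing by reporting according to a fresh copy of her label.

Now let $n\ge d+2$. Put $\hat\delta_i=(\hat y_i-\hat\beta_i^\top\phi_i)\phi_i$. As observed in [9], truthful reports satisfy $\delta_i=N(\beta_i-\beta_0)$, where $N=\tau^2\sigma^{-2}$. We test the symmetry and positivity of $N$:
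$$\langle\hat\delta_i-\hat\delta_j,\hat\beta_i-\hat\beta_k\rangle=\langle\hat\delta_i-\hat\delta_k,\hat\beta_i-\hat\beta_j\rangle\quad\text{for all }i,j,k, \tag{3}$$
$$\langle\hat\delta_1-\hat\delta_2,\hat\beta_1-\hat\beta_2\rangle>0. \tag{4}$$
If the test fails, fine each agent $i$ the amount $1/(1+|\hat y_i|)$. In addition, for each of the first $d+1$ agents $j\ne i$, charge her $(\hat y_j-\hat\beta_i^\top\phi_j)^2$ and pay this to an agent other than $i,j$. Against truthful peers, her expected charge is uniquely minimized at $\hat\beta_i=\beta_i$.

We follow the proof of Lemma 3.2. We have $\beta_j=\beta_0+e_jN^{-1}\phi_j$, where $e_j$ is an invertible affine function of $y_j$. Truthful profiles therefore pass almost surely. Changing only $\hat y_i$, by $\varepsilon\ne0$, makes the two sides of (3) differ by $\varepsilon\phi_i^\top(\beta_j-\beta_k)$. The peers' features span $\mathbb R^{d+1}$, so some peer $j$ has $\phi_i^\top N^{-1}\phi_j\ne0$. For this $j$ and any other peer $k$, the difference is almost surely nonzero. Strict truthfulness and maximum welfare follow as before.

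In an oblivious equilibrium, as before, the test passes almost surely and the predictions minimize the expected charges. Thus $\hat\beta_1,\hat\beta_2$ are constants with $\hat\beta_1^\top\phi_2=\mathbb E\hat y_2$ and $\hat\beta_2^\top\phi_1=\mathbb E\hat y_1$. The left side of (4) then has expectation
$$-\sum_{i=1}^2(\mathbb E\hat y_i-\hat\beta_i^\top\phi_i)^2\le0,$$
a contradiction. ∎

## 7 Future Work

Two small gaps remain. We do not know whether irregular order-one mechanisms can save one or two agents, and for $K\ge2$ our bounds can differ by two. Our impossibility proofs also use priors for which $\kappa$ has repeated eigenvalues. The threshold may be different if strictness is required only for almost every prior, or if approximate equilibria are allowed.

## References

[1] A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner. Sample complexity of peer prediction. arXiv:2608.16838, 2026.

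[2] S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. In *COLT*, 2017.

[3] Y.-C. Chen, M. Mueller-Frank, and M. M. Pai. The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666, 2021.

[4] T. Fissler and J. F. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44, 2016.

[5] R. Frongillo, M. Monroe, E. Neyman, and B. Waggoner. Robust forecast aggregation via additional queries. arXiv:2512.05271, 2025.

[6] Y. Kong. Peer expectation in robust forecast aggregation: The possibility/impossibility. arXiv:2402.06062, 2024.

[7] Y. Kong. Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225, 2026.

[8] Y. Kong and G. Schoenebeck. Equilibrium selection in information elicitation without verification via information monotonicity. In *ITCS*, 2018.

[9] Y. Kong, G. Schoenebeck, B. Tao, and F.-Y. Yu. Information elicitation mechanisms for statistical estimation. In *AAAI*, 2020.

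[10] E. L. Lehmann and H. Scheffé. Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā*, 10, 1950.

[11] N. Miller, P. Resnick, and R. Zeckhauser. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51, 2005.

[12] D. Prelec. A Bayesian truth serum for subjective data. *Science*, 306, 2004.

[13] G. Radanovic and B. Faltings. Incentives for truthful information elicitation of continuous signals. In *AAAI*, 2014.

[14] D. Samet. Iterated expectations and common priors. *Games and Economic Behavior*, 24, 1998.

[15] G. Schoenebeck and F.-Y. Yu. Two strongly truthful mechanisms for three heterogeneous agents answering one question. In *WINE*, 2020.

[16] J. Witkowski and D. C. Parkes. A robust Bayesian truth serum for small populations. In *AAAI*, 2012.

[17] P. Zhang and Y. Chen. Elicitability and knowledge-free elicitation with peer prediction. In *AAMAS*, 2014.

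[18] S. Zheng, F.-Y. Yu, and Y. Chen. The limits of multi-task peer prediction. In *EC*, 2021.

## A Proof of Theorem 5.2

Fix a truthful order-$K$ mechanism. Put $k=n+1=m+2$, so that $d\ge Kk+1$. All derivatives below act on smooth weights. The payment function is never differentiated.

### A.1 A family of priors

Split the coordinates as $\mathbb R^d=V_0\oplus V_1\oplus\dots\oplus V_K$, with $\dim V_a=k$ for $a\ge1$. Fix a unit vector $v\in V_0$ and distinct numbers $\lambda_0,\dots,\lambda_K\in(0,1)$. Let $c_0,\dots,c_K$ solve the Vandermonde system
$$\sum_{a=0}^Kc_a\lambda_a^\ell=1\qquad(0\le\ell\le K). \tag{5}$$
Put $b_a=c_a(1/\lambda_a-1)$. Then
$$\sum_{a=0}^Kb_a\lambda_a^\ell=0\quad(1\le\ell\le K),\qquad b:=\sum_{a=0}^Kb_a\ne0. \tag{6}$$
Indeed, if $b=0$, then all $b_a$ would vanish by Vandermonde, and so would all $c_a$.

The priors are indexed by $\theta=(\omega,\alpha_1,\dots,\alpha_K)$, with $\omega\in\mathbb R$ and $\alpha_a\in V_a$, and by positive definite matrices $S_a$ on $V_a$ for $a\ge1$. Set $S_0=I$.

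Each agent has coordinates $x=(x_0,\dots,x_K)$ with $x_a\in V_a$, and different blocks are independent. Across agents, block $a$ follows a Gaussian common prior with noise covariance $S_a$ and state covariance $\frac{\lambda_a}{1-\lambda_a}S_a$. Its mean is $c_0\omega v$ if $a=0$, and zero otherwise. The agent's signal is
$$s=x_0+\sum_{a\ge1}(x_a+z_av),\qquad z_a=\alpha_a^\top x_a+c_a\omega.$$
The map $x\mapsto s$ is invertible and affine, so this defines a Gaussian common prior. The posterior map contracts block $a$ toward its mean by the factor $\lambda_a$. By (5),
$$T^\ell s=\lambda_0^\ell x_0+\sum_{a\ge1}\lambda_a^\ell(x_a+z_av)\qquad(0\le\ell\le K). \tag{7}$$
Thus a truthful report does not depend on the $S_a$, and it depends on $\theta$ only through the $z_a$.

From now on, $x$ denotes agent 1's coordinates. Let $Y=(Y_0,\dots,Y_K)$, where the $m$ columns of $Y_a$ are the peers' coordinates in block $a$. Let $L(\theta,x,Y)$ be agent 1's truthful payment. For $a\ge1$, define the scatter matrix
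$$W_a=(Y_a-\lambda_ax_a\mathbf 1^\top)(I+\lambda_a\mathbf 1\mathbf 1^\top)^{-1}(Y_a-\lambda_ax_a\mathbf 1^\top)^\top,$$
and write $W=(W_1,\dots,W_K)$. By (1), the joint density is
$$p(x,Y)=C_S\,p(x)\,q\,\exp\Big(-\tfrac12\sum_{a\ge1}\operatorname{tr}(S_a^{-1}W_a)\Big). \tag{8}$$
Here $q$ is a Gaussian density in $Y_0$ with fixed covariance, under which each column has mean
$$\lambda_0x_0+(1-\lambda_0)c_0\omega v. \tag{9}$$

Multiplying $\sigma^2$ and $\tau^2$ by the same large constant leaves $T$, and hence $L$, unchanged. The assumption in Definition 2.1 therefore implies that, for every $\varepsilon>0$,
$$\int|L(\theta,x,Y)|\,e^{-\varepsilon(\|x\|^2+\|Y\|^2)}\,dx\,dY\quad\text{is locally bounded in }\theta. \tag{10}$$
This justifies the differentiations under the integral and the uses of Fubini's theorem below.

### A.2 Test functions

For the moment, regard each $W_a$ as a free symmetric matrix. Let $\mathcal O$ be the open set of $(\theta,x,W)$ such that, for each $a\ge1$:

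- the smallest eigenvalue of $W_a+x_ax_a^\top$ is simple, with orthogonal eigenprojection $\Pi_a$;
- the matrix $W_a+x_ax_a^\top+\Pi_a$ is invertible.

Both $\Pi_a$ and $g_a=(W_a+x_ax_a^\top+\Pi_a)^{-1}x_a$ are smooth on $\mathcal O$.

When $W=W(x,Y)$, membership in $\mathcal O$ means exactly that each $k\times(k-1)$ matrix $[x_a,Y_a]$ has full column rank. This holds almost everywhere. In that case $\Pi_a$ projects onto the line orthogonal to $[x_a,Y_a]$, and
$$x_a^\top g_a=1,\qquad Y_a^\top g_a=\lambda_a\mathbf 1. \tag{11}$$
To verify (11), write $W_a+x_ax_a^\top=CC^\top$ with
$$C=\big[x_a,\ (Y_a-\lambda_ax_a\mathbf 1^\top)(I+\lambda_a\mathbf 1\mathbf 1^\top)^{-1/2}\big].$$
Then $g_a=C(C^\top C)^{-1}e_1$, so $C^\top g_a=e_1$.

A *test function* is a function of the form
$$\eta(\theta,x,Y)=\chi(\theta,x,W(x,Y))\,q,\qquad \chi\in C_c^\infty(\mathcal O).$$
More generally, call a smooth function *admissible* if two conditions hold. On its support, $(\theta,x,Y_1,\dots,Y_K)$ stays in a compact subset of the full-rank region. In addition, the function and each of its derivatives are $O(e^{-\varepsilon\|Y_0\|^2})$ for some $\varepsilon>0$. Test functions and their derivatives are admissible. For admissible $\eta$, write
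$$\langle\eta\rangle=\int L\,\eta\,d\theta\,dx\,dY.$$

### A.3 Two moves that have no effect

For $e\in\mathbb R^d$, let $\partial_e$ denote the derivative in $x$ in direction $e$, with $\theta$ and $Y$ fixed.

**Lemma A.1.** *For every test function $\eta$ and every $e$, we have $\langle\partial_e\eta\rangle=0$.*

*Proof.* Fix the prior and a real $\varphi\in C_c^\infty(\mathbb R^d)$. Let agent 1 report as if her coordinates were $x+t\varphi(x)e$. For small $|t|$ this map is a diffeomorphism. Changing variables moves the dependence on $t$ from $L$ to the density. Her expected payment is therefore differentiable in $t$, and its derivative at zero is $-\int L\,\partial_e(\varphi p)\,dx\,dY$. In equilibrium this derivative vanishes.

Absorb the positive marginal density $p(x)$ into $\varphi$. Since $L$ does not depend on the $S_a$, equation (8) gives, for each $\theta$,
$$\int L\;\partial_e\Big[\varphi(x)\,q\,e^{-\sum_a\operatorname{tr}(\Lambda_aW_a)}\Big]dx\,dY=0\qquad\text{for all }\Lambda_a\succ0. \tag{12}$$
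By linearity, $\varphi$ may be complex. By (10), the left side is holomorphic in complex symmetric matrices $\Lambda_a$ with positive definite real part. So (12) also holds for $\Lambda_a=I+i\Theta_a$, for all real symmetric $\Theta_a$.

Now let $\eta=\chi q$. Choose $\varphi_0\in C_c^\infty(\mathbb R^d)$ equal to one on the $x$-projection of the support of $\chi$. For fixed $\theta$, Fourier inversion gives
$$\chi=\int H(\zeta,\Theta)\,\varphi_0(x)e^{i\zeta^\top x}\,e^{-\sum_a\operatorname{tr}((I+i\Theta_a)W_a)}\,d\zeta\,d\Theta$$
with $H$ a Schwartz function. Integrate (12) against $H$, and then over $\theta$. ∎

**Lemma A.2.** *Let $R=\epsilon\,\partial_\omega+\sum_{a\ge1}\nu_a\cdot\nabla_{\alpha_a}$, where $\epsilon\in\{0,1\}$. Suppose that each $\nu_a$ is a smooth function of $(x_a,Y_a)$ on the full-rank region and satisfies*
$$x_a^\top\nu_a=-\epsilon c_a,\qquad Y_a^\top\nu_a=-\epsilon c_a\mathbf 1.$$
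*Then $\langle R\eta\rangle=0$ for every admissible $\eta$.*

*Proof.* For fixed $(x,Y)$, the flow of $R$ translates $\theta$, so it preserves Lebesgue measure. It preserves every agent's $z_a$, so by (7) it preserves $L$. Hence composing $\eta$ with the flow does not change $\langle\eta\rangle$. Differentiate at time zero. ∎

### A.4 The commutator

**Lemma A.3.** *For each $a\ge1$ there is a smooth vector $u_a(x_a,Y_a)$ on the full-rank region such that $x_a^\top u_a=1$, $Y_a^\top u_a=0$, and $\langle u_a\cdot\nabla_{\alpha_a}\eta\rangle=0$ for every test function $\eta$.*

*Proof.* Let $e_1,\dots,e_k$ be the coordinate basis of $V_a$, and put $R_j=(\Pi_ae_j)\cdot\nabla_{\alpha_a}$. The projection $\Pi_a$ is a smooth function of $(x_a,W_a)$, and $q$ does not depend on $\alpha_a$. So $R_j\eta$ is again a test function, and Lemma A.1 gives $\langle\partial_{e_j}R_j\eta\rangle=0$. Lemma A.2, with $\epsilon=0$, gives $\langle R_j\partial_{e_j}\eta\rangle=0$.

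Subtracting these identities and summing over $j$ yields $\langle u_a\cdot\nabla_{\alpha_a}\eta\rangle=0$ for
$$u_a=-\sum_{j=1}^k\partial_{e_j}(\Pi_ae_j).$$
Differentiating $Y_a^\top\Pi_ae_j=0$ shows that $Y_a^\top u_a=0$. Differentiating $x_a^\top\Pi_ae_j=0$ in direction $e_j$ and summing over $j$ shows that $x_a^\top u_a=\operatorname{tr}\Pi_a=1$. ∎

### A.5 A lie that costs nothing

By (11) and Lemma A.3, the vectors $\nu_a=-(c_a/\lambda_a)g_a+b_au_a$ satisfy the hypothesis of Lemma A.2 with $\epsilon=1$. For the corresponding $R$, put
$$Z=R-\sum_{a\ge1}b_au_a\cdot\nabla_{\alpha_a}-b_0\partial_v=\partial_\omega-\sum_{a\ge1}\frac{c_a}{\lambda_a}g_a\cdot\nabla_{\alpha_a}-b_0\partial_v.$$
Lemmas A.1–A.3 give $\langle Z\eta\rangle=0$ for every test function $\eta$.

The flow $\Phi_t$ of $Z$ is
$$\omega\mapsto\omega+t,\qquad \alpha_a\mapsto\alpha_a-t\frac{c_a}{\lambda_a}g_a,\qquad x_0\mapsto x_0-tb_0v,$$
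with all other variables fixed. It is defined for all $t$ and preserves Lebesgue measure. It preserves each $W_a$, and it preserves $q$ because it fixes (9). The same formulas define a diffeomorphism of $\mathcal O$, so composition with $\Phi_t$ sends test functions to test functions. Consequently
$$\frac{d}{dt}\langle\eta\circ\Phi_{-t}\rangle=-\langle Z(\eta\circ\Phi_{-t})\rangle=0.$$
After a change of variables, we obtain
$$\int(L\circ\Phi_t)\,\eta\,d\theta\,dx\,dY=\int L\,\eta\,d\theta\,dx\,dY \tag{13}$$
for all $t$ and all test functions $\eta$. Both integrals converge absolutely.

Next we compute what $\Phi_t$ does to the reports. By (11), each peer's $z_a$ changes by $-tc_a+tc_a=0$. Her coordinates are fixed, so her report is unchanged. Agent 1's $z_a$ changes by $-tc_a/\lambda_a+tc_a=-tb_a$, and her $x_0$ changes by $-tb_0v$. By (7), her report of order $\ell$ changes by
$$-tv\sum_{a=0}^Kb_a\lambda_a^\ell.$$
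By (6), this is zero for $1\le\ell\le K$ and equals $-tbv$ for $\ell=0$. Hence $L'=L\circ\Phi_{-1/b}$ is exactly her payment when she adds $v$ to her signal report and changes nothing else.

Finally, take all $S_a=I$, and choose $\chi_j\in C_c^\infty(\mathcal O)$ with $0\le\chi_j\uparrow1$ on $\mathcal O$. By (8), $\psi(\theta)\chi_jp$ is a test function for every $\psi\in C_c^\infty$. So (13) implies that, for almost every $\theta$ and all $j$,
$$\int L'\,\chi_j\,p\,dx\,dY=\int L\,\chi_j\,p\,dx\,dY.$$
Fix such a $\theta$ and let $j\to\infty$. The right side tends to the truthful expected payment. If $\mathbb E[L']$ is defined in $[-\infty,\infty]$, monotone convergence applied to the positive and negative parts of $L'$ shows that the left side tends to $\mathbb E[L']$. Under this prior, the lie therefore pays exactly as much as the truth. ∎
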